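# Power at distant alternatives of some tests in the Birnbaum–Saunders regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio, Wald, score and gradient tests on the coefficients of a Birnbaum–Saunders regression have the same local power up to an error of order $n^{-1}$, and the last two have been recommended for their accurate size. We ask whether their powers tend to one when the effect grows and the sample size $n$ is fixed. The shape parameter is unknown and the data are uncensored. The answer is governed by a piecewise linear function of the effect. For the coefficient of a two-level factor, the powers of the score and gradient tests tend to zero, whatever the other covariates. For any single coefficient, the score statistic tends to an explicit constant. The likelihood ratio statistic may stay bounded, and the infimum of its limits over all designs and samples is $2\log(4n)+o(1)$. We find the threshold level below which no test has limiting power one. For a class of replicated two-level designs, we also locate the effect sizes at which the score and gradient tests lose their power in large samples. A numerical example is given.

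**Keywords:** Birnbaum–Saunders distribution; Gradient test; Likelihood ratio test; Limiting power; Nonmonotone power; Score test; Wald test.

## 1. Introduction

A positive random variable $T$ has the Birnbaum–Saunders ($\mathcal{BS}$) distribution with shape $\alpha>0$ and scale $\eta>0$ if $\alpha^{-1}(\sqrt{T/\eta}-\sqrt{\eta/T})$ is standard normal. Birnbaum and Saunders (1969) derived it from a model of crack growth, and it is widely used for fatigue lives. Rieck and Nedelman (1991) let $\log\eta$ depend linearly on covariates. The vector of log-lifetimes then satisfies
$$y=X\beta+\varepsilon=X_1\beta_1+X_2\beta_2+\varepsilon, \tag{1}$$
where $X$ is $n\times p$ of rank $p<n$, $X_1$ has $q<p$ columns, and the variables $2\alpha^{-1}\sinh(\varepsilon_i/2)$ are independent standard normal.

Lemonte and Ferrari (2011a) compared four tests on $\beta_2$: the likelihood ratio, Wald and score tests, and the gradient test of Terrell (2002). They showed that the local powers agree up to an error of order $n^{-1}$. In their simulations the size-corrected power curves were indistinguishable and rose to one, while the score and gradient tests had the most accurate sizes. They therefore recommended these two tests, together with the corrected score test of Lemonte and Ferrari (2011b). Related work treats Bartlett corrections (Lemonte et al., 2010; Vargas et al., 2013) and local power in dispersion models (Lemonte and Ferrari, 2011c). This theory concerns the null hypothesis and alternatives near it.

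Here we ask whether the powers do tend to one as the effect grows. The question matters in fatigue testing, where lifetimes at different stress levels can differ by orders of magnitude.

Local power is known to be an unsafe guide in other models (Nelson and Savin, 1990). In binary regression, the Wald statistic can decrease as the effect grows (Hauck and Donner, 1977), and power can tend to zero (Savin and Würtz, 1999). Freedman (2007) showed how observed information or spurious roots can make a score test inconsistent. The closest analogue of our results is the zero limiting power of autocorrelation tests for certain designs (Krämer, 1985; Martellosio, 2010; Preinerstorfer and Pötscher, 2017). For a single $\mathcal{BS}$ sample, the behaviour of the likelihood at infinity is known to make the reference posterior improper (Xu and Tang, 2011). We know of no published analysis of distant alternatives in model (1).

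For fixed $n$ and $\alpha$, we find that the recommended tests are the ones that can fail completely. Consider a hypothesis on one coefficient.

- The limiting power of the gradient test is zero if some vector of $\pm1$'s lies in the column space of $X$ but not in that of $X_1$. Otherwise it is one.
- The score test fails for these designs and for others. In straight-line regression with three equally spaced and equally replicated levels, its limiting power at the 5% level is zero for all $n\le45$.
- The Wald test always has limiting power one. So does the 5% likelihood ratio test when $n\ge3$, although its statistic may remain bounded.

Section 2 expresses the statistics through the profile likelihood. Section 3 finds their behaviour at distant alternatives, for hypotheses of any dimension. Section 4 deduces the limiting powers and determines the levels at which some test has limiting power one. Section 5 treats large samples, Section 6 gives an example, and Section 7 concludes.

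## 2. Background

We test $\mathcal H_0:\beta_2=0$. A nonzero null value $\beta_2^{(0)}$ is handled by subtracting $X_2\beta_2^{(0)}$ from $y$. Let $V$ and $V_1$ be the column spaces of $X$ and $X_1$. Let $P$ be the orthogonal projection onto $W=V\cap V_1^\perp$.

For a residual vector $r=y-X\beta\neq0$, the likelihood is maximized in $\alpha$ at $\alpha^2=n^{-1}\sum4\sinh^2(r_i/2)$. Up to a constant, minus twice the profile log-likelihood is
$$L(r)=n\log\Big\{\frac1n\sum_i4\sinh^2\frac{r_i}2\Big\}-\sum_i\log\Big\{4\cosh^2\frac{r_i}2\Big\}.$$
Its gradient $s(r)$ has components
$$s_i(r)=\frac{n\sinh r_i}{\sum_j(\cosh r_j-1)}-\tanh\frac{r_i}2 .$$

Let $\hat r$ and $\tilde r$ be global minimizers of $L$ on $y+V$ and $y+V_1$. If there are several, any measurable choice is allowed. Let $\hat\alpha$ and $\tilde\alpha$ be the corresponding shape estimates. Put $\tilde s=s(\tilde r)$, so that $\tilde s\perp V_1$. The likelihood ratio, Wald, score and gradient statistics of Lemonte and Ferrari (2011a, Section 3) are
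$$S_1=L(\tilde r)-L(\hat r),\quad S_2=\frac{\psi(\hat\alpha)}4\|P(\tilde r-\hat r)\|^2,\quad S_3=\frac{\|P\tilde s\|^2}{\psi(\tilde\alpha)},\quad S_4=\frac12\tilde s^\top(\tilde r-\hat r). \tag{2}$$
Here $\psi(\alpha)=2+4/\alpha^2-\mathbb E(1+\alpha^2Z^2/4)^{-1}$, with $Z$ standard normal. Thus $1<\psi(\alpha)<2+4/\alpha^2$, and $\psi(\alpha)\to2$ as $\alpha\to\infty$.

A *sign vector* is an element of $\{-1,1\}^n$. We call it *active* if it lies in $V\setminus V_1$. Sign vectors matter because, for large $\alpha$, each error lies within $O_p(1)$ of one of the points $\pm2\log\alpha$. The null model can therefore imitate a large two-level effect by inflating $\alpha$.

For a sign vector $\sigma$, define
$$L_\sigma(w)=n\log\Big(\frac1n\sum_ie^{\sigma_iw_i}\Big)-\sum_i\sigma_iw_i .$$
This function is unchanged when a multiple of $\sigma$ is added to $w$. It is nonnegative and vanishes only on the line $\mathbb R\sigma$. It tends to infinity with the distance from that line, since $L_\sigma(w)\ge\max\sigma_iw_i-\min\sigma_iw_i-n\log n$.

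We shall use two identities. Put $T_i=e^{\sigma_iw_i}$, $A=n^{-1}\sum T_i$, $B=n^{-1}\sum T_i^{-1}$ and $\xi=e^{-d}$. Substitution gives
$$L_\sigma(w)-L(w+d\sigma)=2\sum_i\log\Big(1+\frac\xi{T_i}\Big)-n\log\Big\{1+\frac{\xi(\xi B-2)}A\Big\}. \tag{3}$$
Hence $L(w+d\sigma)\to L_\sigma(w)$ as $d\to\infty$, uniformly for bounded $w$, and $L(w+d\sigma)<L_\sigma(w)$ for large $d$.

Next, write $a_i=\sigma_ir_i$. Since $\sinh a=(\cosh a-1)+(1-e^{-a})$,
$$\sigma^\top s(r)=\frac{n\sum_i(1-e^{-a_i})}{\sum_i(\cosh a_i-1)}+\sum_i\frac2{1+e^{a_i}} . \tag{4}$$

At large scales $L$ is described by the Lipschitz function
$$\Delta(r)=n\|r\|_\infty-\|r\|_1=\sum_i(\|r\|_\infty-|r_i|).$$
The following observation is immediate from the last expression.

> $(*)$ If $M=\|r\|_\infty\to\infty$ along a sequence on which $\Delta(r)$ is bounded, then $r=M\tau+O(1)$ along a subsequence, for a fixed sign vector $\tau$.

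**Lemma 1.** *There is a constant $C$, depending only on $n$, such that for $\|r\|_\infty\ge1$,*
$$|L(r)-\Delta(r)|\le C,\qquad |r^\top s(r)-\Delta(r)|\le C,\qquad \|s(r)\|\le C.$$

*Proof.* Put $M=\|r\|_\infty$ and $Q=\sum(\cosh r_i-1)$. Then $Qe^{-M}$ lies between two positive constants. This gives the third bound. Together with $|x|\le\log\{4\cosh^2(x/2)\}\le|x|+\log4$, it gives the first.

Because $(M-x)e^x\le e^M$,
$$\sum_ir_i\sinh r_i-MQ=-\sum_i(M-|r_i|)(\cosh r_i-1)+\sum_i|r_i|(1-e^{-|r_i|})=O(e^M).$$
Also $0\le|x|-x\tanh(x/2)\le1$. These two facts give the second bound. ∎

**Lemma 2.** *If $U$ is a subspace and $y\notin U$, then $L$ attains its minimum on $y+U$, and the set of minimizers is bounded.*

*Proof.* Since $L$ is continuous on $y+U$, it suffices to show that every minimizing sequence is bounded. Suppose one is not. By Lemma 1 and $(*)$, a subsequence has the form $M_k\tau+w_k$ with $M_k\to\infty$ and $w_k\to w$. Dividing by $M_k$ shows that $\tau\in U$, and hence $w\in y+U$. By (3), the infimum equals $L_\tau(w)$. But (3) also gives $L(w+d\tau)<L_\tau(w)$ for large $d$, a contradiction. ∎

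## 3. Test statistics at distant alternatives

Let $\beta_2=tb$ with $b\ne0$, and put $v=PX_2b\neq0$. Then $y\in\varepsilon+tv+V_1$, and the value of $\beta_1$ plays no role. Throughout this section we fix the design and an error vector $\varepsilon\notin V$, and let $t\to\infty$.

For $v\in W$ define
$$D(v)=\min_{u\in v+V_1}\Delta(u)=\min_{\tau\in\{-1,1\}^n}\ \min_{u\in v+V_1}\big(n\|u\|_\infty-\tau^\top u\big).$$
Each inner minimum is a linear program bounded below by zero. It is therefore attained, and by duality it is a maximum of finitely many linear functions of $v$. Thus $D$ is continuous, positively homogeneous, and locally linear outside finitely many hyperplanes of $W$.

Let $\Sigma(v)$ be the set of sign vectors $\sigma\in V$ such that $P\sigma=\lambda v$ for some $\lambda>0$. All of them are active. For $v\ne0$, we have $D(v)=0$ if and only if $\Sigma(v)$ is nonempty.

**Theorem 1.** *As $t\to\infty$, the following hold.*

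(i) *$S_1=tD(v)+O(1)$, $\ S_4=\tfrac12tD(v)+O(1)$, and $\liminf S_2/t^2>0$.*

(ii) *$S_3$ is bounded. If $p-q=1$, then*
$$S_3\to\frac{D(v)^2}{2\|v\|^2}.$$

(iii) *For any $p-q$, there is a finite union of proper subspaces of $W$, not depending on $\varepsilon$, such that for $v$ outside it*
$$S_3\to\tfrac12\|\nabla D(v)\|^2,$$
*where the gradient is taken in $W$.*

*Proof.* The vector $\hat r$ minimizes $L$ on $\varepsilon+V$. So $L(\hat r)$ does not depend on $t$, and $\hat r$ is bounded by Lemma 2. Since $P\tilde r=tv+P\varepsilon$, the claim about $S_2$ follows. Moreover, $M=\|\tilde r\|_\infty\to\infty$, so $\tilde\alpha\to\infty$ and $\psi(\tilde\alpha)\to2$.

For large $t$, Lemma 1 applies on all of $\varepsilon+tv+V_1$. As $\Delta$ is Lipschitz,
$$L(\tilde r),\quad\Delta(\tilde r)\quad\text{and}\quad\tilde r^\top\tilde s\quad\text{all equal}\quad tD(v)+O(1). \tag{5}$$
Since $\tilde s$ is bounded, this proves (i) and the boundedness of $S_3$. Also $\tilde r^\top\tilde s=tv^\top\tilde s+\varepsilon^\top\tilde s$, so $v^\top\tilde s\to D(v)$. This proves (ii).

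For (iii), consider the finitely many subspaces
$$E=\{z\in\mathbb R^n:\ z_i=0\text{ for }i\in I_0,\quad\tau_iz_i\text{ is constant over }i\in I_1\},$$
where $\tau$ is a sign vector and $I_0,I_1$ are disjoint index sets. Exclude from $W$ every proper subspace of the form $W\cap(E+V_1)$. Exclude also the hyperplanes on which $D$ may fail to be locally linear.

Take any sequence $t\to\infty$. Pass to a subsequence on which the signs $\tau_i$ of the $\tilde r_i$ are constant, and each of $|\tilde r_i|$ and $M-|\tilde r_i|$ either is bounded or tends to infinity. Let $I_0$ be the set where $|\tilde r_i|$ is bounded, and $I_1$ the nonempty set where $M-|\tilde r_i|$ is bounded. Then $\tilde r$ stays within a bounded distance of the corresponding $E$. Hence $tv$ stays within a bounded distance of $E+V_1$, so $v\in E+V_1$. By the choice of $v$, it follows that $W\subset E+V_1$.

Given $w\in W$, choose $z\in E\cap(w+V_1)$. Let $\zeta$ be the common value of $\tau_iz_i$ on $I_1$, and put $\phi=n\zeta-\tau^\top z$. The weights $\sinh|\tilde r_i|/\sum_j(\cosh\tilde r_j-1)$ tend to zero outside $I_1$, and their sum tends to one. Outside $I_0$ we have $\tanh(|\tilde r_i|/2)\to1$. Therefore
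$$w^\top\tilde s=z^\top\tilde s\to\phi .$$

Now fix a real number $h$. For large $t$ we have $\|\tilde r+hz\|_\infty=M+h\zeta$ and $\|\tilde r+hz\|_1=\|\tilde r\|_1+h\tau^\top z$. Thus $\Delta(\tilde r+hz)=\Delta(\tilde r)+h\phi$. Local linearity of $D$ and (5) give, for large $t$,
$$tD(v)+h\,w^\top\nabla D(v)=D(tv+hw)\le\Delta(\tilde r-\varepsilon+hz)\le tD(v)+h\phi+C',$$
where $C'$ does not depend on $h$. Since $h$ is arbitrary, $\phi=w^\top\nabla D(v)$. Hence $P\tilde s\to\nabla D(v)$ along a subsequence of every sequence, which proves (iii). ∎

The limit of the score statistic in (ii) and (iii) does not depend on the errors. When $D(v)>0$, the gradient statistic is asymptotically half the likelihood ratio statistic. When $D(v)=0$, both are bounded and a finer analysis is needed.

**Theorem 2.** *Suppose $D(v)=0$. As $t\to\infty$, the following hold.*

(i) *$S_1$ converges to the finite limit*
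$$S_1^\infty=\min_{\sigma\in\Sigma(v)}\ \min_{w\in\varepsilon+V_1}L_\sigma(w)-\min_{r\in\varepsilon+V}L(r).$$

(ii) *If $p-q=1$, then $S_3=O(e^{-2\kappa t})$ and $S_4=O(te^{-\kappa t})$, where $\kappa=\|v\|/\sqrt n$.*

(iii) *For any $p-q$, the quantity $\limsup_{t\to\infty}\max(S_3,|S_4|)$ tends to zero as $\varepsilon\to0$.*

*Proof.* By (5) and $(*)$, every sequence $t\to\infty$ has a subsequence on which $\tilde r=M\sigma+O(1)$. Dividing by $M$ gives $\sigma\in V$. Projecting gives $MP\sigma=tv+O(1)$. Hence $P\sigma=\lambda v$ with $\lambda>0$, and $M=t/\lambda+O(1)$. Along a further subsequence,
$$\tilde r=w_t+(t/\lambda)\sigma,\qquad w_t\to w\in\varepsilon+V_1 .$$
By (3), $L(\tilde r)\to L_\sigma(w)$.

Let $\sigma'\in\Sigma(v)$, with $P\sigma'=\lambda'v$, and let $w'\in\varepsilon+V_1$. The point $w'+(t/\lambda')\sigma'$ lies in $y+V_1$. Comparing it with $\tilde r$ and letting $t\to\infty$ gives $L_\sigma(w)\le L_{\sigma'}(w')$. This proves (i).

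By (4), $\lambda v^\top\tilde s=\sigma^\top\tilde s=O(e^{-t/\lambda})$. Also $\lambda\|v\|\le\|\sigma\|=\sqrt n$. Thus $e^{\kappa t}v^\top\tilde s$ is bounded along a subsequence of every sequence, and so it is bounded. If $p-q=1$, then $P\tilde s=O(e^{-\kappa t})$. Since $2S_4=(P\tilde s)^\top P(\tilde r-\hat r)$, part (ii) follows.

For (iii), along the subsequence above,
$$\tilde s\to\nabla L_\sigma(w),\qquad 2S_4=tv^\top\tilde s+\tilde s^\top(\varepsilon-\hat r)=\tilde s^\top(\varepsilon-\hat r)+o(1).$$
We have $L_\sigma(w)\le L_\sigma(\varepsilon)\le2n\|\varepsilon\|_\infty$. So, as $\varepsilon\to0$, the distance from $w$ to $\mathbb R\sigma$ tends to zero uniformly over all such subsequences, and so does $\nabla L_\sigma(w)$. Finally, $L(\hat r)\le L(\varepsilon)\to-\infty$, so Lemma 1 forces $\|\hat r\|_\infty<1$ for small $\varepsilon$. ∎

Unlike the other two bounded statistics, $S_1$ cannot have a small limit. Let $g_n$ be the infimum of $S_1^\infty$ over all designs with $n$ rows, all hypotheses, all $v\ne0$ with $D(v)=0$, and all $\varepsilon\notin V$.

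**Theorem 3.** *Whenever $D(v)=0$, we have $S_1^\infty>2\log(2n+1)$. Moreover,*
$$g_n=2\log(4n)+o(1)\qquad\text{as }n\to\infty.$$

*Proof.* Let $(\sigma,w)$ attain the first minimum in Theorem 2(i). The line $w+\mathbb R\sigma$ lies in $\varepsilon+V$, so $S_1^\infty$ is at least the right side of (3) for every $\xi>0$. By moving $w$ along this line we may assume $A=1$. Then $B\ge1$.

Take $\xi=2/B$. The last term of (3) vanishes, and $\prod(1+\xi/T_i)>1+n\xi B=2n+1$. This proves the first claim.

Next take $\xi=4/B\le4$. The function $f(T)=\log(1+\xi/T)$ is convex, with $f'(1)=-\xi/(1+\xi)$. So the numbers
$$b_i=f(T_i)-f(1)-f'(1)(T_i-1)$$
satisfy $b_i\ge0$ and $b_i\ge f(T_i)-2\xi$. Since $\sum(T_i-1)=0$, the right side of (3) equals
$$n\log\Big(1+\frac{\xi^2}{1+2\xi}\Big)+2\sum_ib_i .$$
Both terms are nonnegative. If $\xi>n^{-1/3}$, the first is at least $n\log(1+n^{-2/3}/9)$, which exceeds $2\log(4n)$ for large $n$. If $\xi\le n^{-1/3}$, we use $\sum e^{f(T_i)}=5n$ to obtain
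$$e^{\sum b_i}\ge1+\sum_i(e^{b_i}-1)\ge n(5e^{-2\xi}-1)=4n\{1-o(1)\}.$$
Hence $g_n\ge2\log(4n)-o(1)$.

For the reverse inequality, let $X$ be a column of ones, with $q=0$ and $v=X$. Then $S_1^\infty$ is exactly the supremum over $\xi$ of the right side of (3), with $T_i=e^{\varepsilon_i}$. Choose $T_1=1/(8n^2)$ and $T_2=\dots=T_n$ so that $A=1$. Then $T_2\ge1$ and $B\ge8n$. With $\xi=x/n$, the right side of (3) is at most
$$G(x)=2\log(1+8nx)+2(n-1)\log\Big(1+\frac xn\Big)-n\log\Big(1+\frac{8x^2-2x}n\Big).$$
Differentiation gives
$$G'(x)\le\frac{2n(1+x)}{x(n+x)}-\frac{2n(8x-1)}{n+8x^2-2x}.$$
This bound has the sign of $n(1+2x-8x^2)+7x^2-2x$, which is negative for $x\ge1$ and $n\ge2$. It therefore suffices to consider $0<x\le1$. There, uniformly,
$$G(x)=2\log n+2\log(8x+1/n)+4x-8x^2+O(1/n).$$
The maximum of $2\log(8x)+4x-8x^2$ is $2\log4$, attained at $x=1/2$. So $\sup G=2\log(4n)+o(1)$. ∎

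## 4. Limiting power

Fix $n$, the true $\alpha$ and a critical value $c>0$. The value $c$ may be a chi-square quantile or an exact quantile found by simulation. Let $\Pi_i=\Pr(S_i>c)$.

**Corollary 1.** *As $t\to\infty$, the following hold.*

(a) *$\Pi_2\to1$.*

(b) *$\Pi_1\to1$ if $D(v)>0$, if $c\le2\log(2n+1)$, or if $c<g_n$. If $c>g_n$, then $\limsup\Pi_1<1$ for some design, hypothesis and direction.*

(c) *In cases (ii) and (iii) of Theorem 1, $\Pi_3\to0$ if the limit given there is less than $c$, and $\Pi_3\to1$ if it is greater than $c$.*

(d) *$\Pi_4\to1$ if and only if $D(v)>0$.*

(e) *Suppose $D(v)=0$. If $p-q=1$, then $\Pi_3\to0$ and $\Pi_4\to0$. For any $p-q$, both $\limsup\Pi_3$ and $\limsup\Pi_4$ are less than one, and they tend to zero as $\alpha\to0$.*

*Proof.* The vector $\varepsilon$ has a positive density, so $\varepsilon\notin V$ almost surely. The limits equal to zero or one follow from Theorems 1–3 by dominated convergence.

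If $D(v)=0$, Theorem 2(iii) gives a neighbourhood of $\varepsilon=0$ on which the score and gradient tests eventually accept. Its probability is positive and tends to one as $\alpha\to0$. This completes (d) and (e).

For the last claim of (b), it suffices to show that $S_1^\infty$ is upper semicontinuous in $\varepsilon\notin V$, since $\{S_1^\infty<c\}$ is then open and, for a suitable design, nonempty. The first term of $S_1^\infty$ is an infimum of continuous functions of $\varepsilon$. The second is continuous, because $s=\nabla L$ is bounded outside every neighbourhood of the origin. ∎

Since $2\log7>3.842$, the 5% likelihood ratio test of one coefficient has limiting power one in every design with $n\ge3$.

Suppose instead that $X_2$ is a single two-level factor coded $\pm1$. Then $D(v)=0$ whatever $X_1$ may be, so the score and gradient tests have limiting power zero for every $n$, $\alpha$ and $c$. Theorem 2(ii) has two further consequences in this case.

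First, taking $\varepsilon=y$ shows that the confidence set obtained by inverting either test contains two half-lines, for every sample $y\notin V$.

Second, the Bartlett-type correction does not help. The corrected score statistic has the form $S_3(1-\vartheta_1-\vartheta_2S_3-\vartheta_3S_3^2)$. The coefficients, given in equations (4)–(6) of Lemonte and Ferrari (2011b), remain bounded as $\tilde\alpha\to\infty$. The corrected statistic therefore also tends to zero.

When the null model contains only an intercept, $D$ is explicit. If $a$ is at most the midrange of $v$, then
$$\Delta(v-a\mathbf 1)=\sum_i\min(v_{\max}-v_i,\ v_{\max}+v_i-2a),$$
which is nonincreasing in $a$. By symmetry the midrange is optimal, and
$$D(v)=\sum_i\min(v_i-v_{\min},\ v_{\max}-v_i). \tag{6}$$
Thus, in the test of zero slope in a straight-line regression on $x$,
$$S_3\to\frac{\big\{\sum_i\min(x_i-x_{\min},\ x_{\max}-x_i)\big\}^2}{2\sum_i(x_i-\bar x)^2}.$$
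On a given interval, first-order local power is maximized by placing all observations at the two endpoints. Two-point designs are exactly those for which this limit is zero. Table 1 shows that the score test also fails with more than two levels.

**Table 1.** Straight-line regression with equally spaced, equally replicated levels: the limit of $S_3$, and the largest $n$ for which the score test with the $\chi^2_1$ critical value has limiting power zero.

| Levels | Limit of $S_3$ | 10% | 5% | 1% |
|---|---|---|---|---|
| 2 | $0$ | all $n$ | all $n$ | all $n$ |
| 3 | $n/12$ | 30 | 45 | 78 |
| 4 | $n/10$ | 24 | 36 | 64 |
| 5 | $4n/25$ | 15 | 20 | 40 |
| 6 | $6n/35$ | 12 | 18 | 36 |

For an example with $p-q=2$, test the equality of three groups of $k$ specimens each. By (6), wherever $\nabla D$ exists it is the difference of two group indicators. Hence $S_3\to k$ in all but finitely many directions. The 5% critical value is $5.99$, so for $2\le k\le5$ the limiting power in these directions is zero.

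We next ask how much of this failure is forced by the model. Let $\nu$ be the number of active sign vectors. The size of a test is the supremum of its null rejection probability over $\beta_1$ and $\alpha$.

**Theorem 4.** (i) *Suppose that, for some $\alpha$, the power of a test tends to one along every ray $X\beta=tu$ with $u\in V\setminus V_1$. Then its size is at least $\nu2^{-n}$.*

(ii) *For every $\gamma>\nu2^{-n}$, the least squares $F$ test with a suitable critical value has size at most $\gamma$. For every $\alpha$, its power tends to one as $\|\beta_2\|\to\infty$.*

Part (i) is proved by approximating alternatives with parts of null distributions, in the spirit of Bahadur and Savage (1956) and Dufour (1997).

*Proof.* The density of $\varepsilon$ is
$$f_\alpha(w)=\prod_i\frac{\cosh(w_i/2)}{\alpha\sqrt{2\pi}}\exp\Big\{-\frac2{\alpha^2}\sinh^2\frac{w_i}2\Big\}.$$
Take the null distribution with $\beta=0$ and shape $e^{t/2}$. For each sign vector $\sigma$, uniformly for $w$ in any cube $K$,
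$$f_{e^{t/2}}(t\sigma+w)\to2^{-n}\pi_\sigma(w),\qquad\pi_\sigma(w)=\prod_i\frac1{\sqrt{2\pi}}\exp\Big(\frac{\sigma_iw_i-e^{\sigma_iw_i}}2\Big).$$
Here $\pi_\sigma$ is the probability density of $(\sigma_i\log Z_i^2)_{i\le n}$, where the $Z_i$ are independent standard normal.

Let $\varphi$ be the test function and let $\sigma$ be active. Since $f_\alpha$ is bounded away from zero on $K$, the assumption on the power gives $\varphi(t\sigma+\cdot)\to1$ in $L^1(K)$. The cubes $t\sigma+K$ are disjoint for large $t$. The size is therefore at least $2^{-n}\sum_\sigma\int_K\pi_\sigma$, the sum being over active $\sigma$. Letting $K$ increase to $\mathbb R^n$ proves (i).

For (ii), put $F(y)=\|Py\|^2/\operatorname{dist}(y,V)^2$. Under $\mathcal H_0$, $F(y)=F(\varepsilon)$. If no critical value gives size at most $\gamma$, there are $c_j\to\infty$ and $\alpha_j\to\alpha^*\in[0,\infty]$ with $\Pr_{\alpha_j}(F>c_j)>\gamma$. Write $\varepsilon_i=2\operatorname{arsinh}(\alpha_jZ_i/2)$.

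If $\alpha^*<\infty$, then $\varepsilon/\alpha_j$ converges almost surely to a point outside $V$, and $F$ has a finite limit.

If $\alpha^*=\infty$, then $\varepsilon=(2\log\alpha_j)\tau+w+o(1)$, where $\tau_i=\operatorname{sign}Z_i$ and $w_i=\tau_i\log Z_i^2$. In this case $F\to F(\tau)$ when $\tau\notin V$, and $F\to F(w)$ when $\tau\in V_1$. Both limits are almost surely finite.

In either case,
$$\limsup_j\Pr\nolimits_{\alpha_j}(F>c_j)\le\Pr(\tau\text{ is active})=\nu2^{-n}<\gamma,$$
a contradiction. Finally, $F\to\infty$ almost surely as $\|\beta_2\|\to\infty$. ∎

In a one-way layout with $J$ groups, $\nu=2^J-2$. With three groups of two specimens, $\nu2^{-n}=6/64$, so no 5% test has limiting power one in all directions. With two groups the threshold is only $2^{1-n}$. At the 5% level, the failure of the two-sample score and gradient tests is thus avoidable as soon as $n\ge6$.

## 5. Large-sample performance

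We now find how large a two-level effect must be before it is missed. Fix an $N\times p$ base design of rank $p$ and use each row $k$ times, so that $n=kN$. We assume that the tested column $\sigma$ is a sign vector, that $p-q=1$, and that $\pm\sigma$ are the only active sign vectors of the base design. This covers the two-sample problem. It also covers the test of one factor in the main-effects model for a full two-level factorial.

In this section $V$, $V_1$, $P$, $\Delta$ and $L_\sigma$ refer to the base design, in $\mathbb R^N$. Write $\beta_2=\delta/2$, so that $e^\delta$ is the ratio of the median lifetimes at the two levels. Put
$$m=\mathbb Ee^{\pm\varepsilon_1}=1+\alpha^2/2,\qquad H=m+1/m,\qquad\rho=\|P\sigma\|^2/N,$$
and define
$$\delta_3^*=\log\frac{2H^2n}{\rho c},\qquad\delta_4^*=2\log\frac{Hn\log n}c .$$

**Theorem 5.** *Under these assumptions, fix $\alpha$ and $c$. Let $k\to\infty$ and let $\delta=\delta_n$ satisfy $\liminf\delta_n>0$. Then $\Pi_1\to1$ and $\Pi_2\to1$. For $i=3,4$,*
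$$\Pi_i\to1\ \text{ if }\ \limsup(\delta_n-\delta_i^*)<0,\qquad\Pi_i\to0\ \text{ if }\ \liminf(\delta_n-\delta_i^*)>0 .$$

*Proof.* Take the errors from one infinite array $(\varepsilon_{jl})$, with $j\le N$ and $l\ge1$. The limits below hold almost surely. Put $d=\delta_n/2$.

*Step 1: the limiting criterion.* A residual vector has entries $u_j+\varepsilon_{jl}$ with $u\in V$. The profile criterion is $k\Lambda_k(u)$, where
$$\Lambda_k(u)=N\log\Big\{\frac1N\sum_j\mathbb E_j\,4\sinh^2\frac{u_j+\varepsilon}2\Big\}-\sum_j\mathbb E_j\log\Big\{4\cosh^2\frac{u_j+\varepsilon}2\Big\},$$
and $\mathbb E_j$ averages over the $k$ errors of row $j$. Let $\hat u$ and $\tilde u$ be the minimizers on $V$ and $d\sigma+V_1$. Let $\Lambda$ be the same function with true expectations. Then $\Lambda=\Delta+O(1)$ on $\mathbb R^N$.

We claim that $\Lambda_k\to\Lambda$ uniformly on $\mathbb R^N$. In the first term, the ratio of $e^{u_j}\mathbb E_je^\varepsilon+e^{-u_j}\mathbb E_je^{-\varepsilon}-2$ to $2m\cosh u_j-2$ tends to one uniformly, because $m>1$. In the second term,
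$$\log\frac{\cosh^2\{(u_j+\varepsilon)/2\}}{\cosh^2(u_j/2)}=2\log\Big(\cosh\frac\varepsilon2+\theta\sinh\frac\varepsilon2\Big),\qquad\theta=\tanh\frac{u_j}2 .$$
This is continuous in $\theta\in[-1,1]$ and bounded in modulus by $|\varepsilon|$, so the uniform law of large numbers applies. This proves the claim.

The same law gives $\nabla\Lambda_k\to\nabla\Lambda$ uniformly on bounded sets. The convergence of the ratio also gives $\tilde\alpha^2\ge\alpha^2-o(1)$, so $\psi(\tilde\alpha)$ is bounded.

*Step 2: $\Lambda$ increases along rays.* By symmetry of $\varepsilon$,
$$x\,\mathbb E\tanh\frac{x+\varepsilon}2=\mathbb E\frac{x\sinh x}{\cosh x+\cosh\varepsilon}\le x\tanh\frac x2 .$$
For $u\ne0$ it follows that
$$u^\top\nabla\Lambda(u)\ge\frac{N\sum u_j\sinh u_j}{\sum(\cosh u_j-1/m)}-\sum u_j\tanh\frac{u_j}2>\frac{N\sum u_j\sinh u_j}{\sum(\cosh u_j+1)}-\sum u_j\tanh\frac{u_j}2\ge0. \tag{7}$$
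The last step is Chebyshev's sum inequality. Indeed, $x\sinh x$ is the product of $x\tanh(x/2)$ and $\cosh x+1$, and both factors increase with $|x|$.

Thus $\inf_{\|u\|\ge a}\Lambda(u)>\Lambda(0)$ for every $a>0$, and so $\hat u\to0$. Since $\|\tilde u\|\ge\|P\tilde u\|=d\|P\sigma\|$, we obtain $S_1\to\infty$ and $S_2\to\infty$.

With $U=\sigma^\top\nabla\Lambda_k(\tilde u)$, formulas (2) become
$$S_3=\frac{kU^2}{N\rho\,\psi(\tilde\alpha)},\qquad S_4=\frac{kU\{d+o(1)\}}2 . \tag{8}$$
Also $\Lambda_k(\tilde u)\le\Lambda_k(d\sigma)=O(1)$, so $\Delta(\tilde u)$ is bounded. By passing to subsequences, we may assume that $d$ is bounded or that $d\to\infty$.

*Step 3: bounded $d$.* Suppose $\tilde u$ is unbounded. By $(*)$, $\tilde u=M\tau+O(1)$ along a subsequence, with $M\to\infty$ and necessarily $\tau\in V_1$. Apply (4) to the replicated vector $\tau$. The average of the $e^{-a_i}$ tends to zero, so $\tau^\top\nabla\Lambda_k(\tilde u)>0$ eventually. This contradicts $\nabla\Lambda_k(\tilde u)\perp V_1$.

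Hence $\tilde u$ eventually stays in a compact set that excludes the origin. By (7), $dU=\tilde u^\top\nabla\Lambda_k(\tilde u)$ is eventually bounded below by a positive constant. By (8), $S_3\to\infty$ and $S_4\to\infty$.

*Step 4: $d\to\infty$.* By $(*)$, every subsequence has a further subsequence on which $\tilde u=M\tau+O(1)$. Then $\tau\in V$ and $MP\tau=dP\sigma+O(1)$. So $\tau$ is active and $P\tau$ is a positive multiple of $P\sigma$. By assumption $\tau=\sigma$, and hence $M=d+O(1)$. It follows that $\tilde z=\tilde u-d\sigma\in V_1$ is bounded.

Uniformly for bounded $z$, we have $\Lambda_k(d\sigma+z)\to N\log m+L_\sigma(z)$. Since $L_\sigma$ vanishes at the origin and is positive elsewhere on $V_1$, we get $\tilde z\to0$.

Apply (4) to the replicated vector $\sigma$. Now $a_i=d+\sigma_i\varepsilon_i+o(1)$, uniformly in $i$. As $\varepsilon_i$ has all exponential moments, the law of large numbers gives
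$$\frac1n\sum(1-e^{-a_i})\to1,\qquad\frac{e^{-d}}n\sum(\cosh a_i-1)\to\frac m2,\qquad\frac{e^d}n\sum\frac1{1+e^{a_i}}\to m .$$
For the last limit we used $e^{-a}-e^{-2a}\le(1+e^a)^{-1}\le e^{-a}$. Therefore $kU\sim2nHe^{-d}$. Since $\psi(\tilde\alpha)\to2$, (8) yields
$$S_3\sim\frac{2H^2n}\rho e^{-\delta_n},\qquad S_4\sim\frac{Hn\delta_n}2e^{-\delta_n/2}.$$
Both expressions decrease in $\delta_n$ for $\delta_n>2$. At $\delta_3^*+x$ the first equals $ce^{-x}$, and at $\delta_4^*+x$ the second tends to $ce^{-x/2}$. The theorem follows. ∎

In these designs all four tests are consistent at each fixed alternative, so the phenomenon differs from the inconsistency studied by Freedman (2007). For two equal samples and small $\alpha$, we have $\rho=1$ and $H\approx2$. In large samples the 5% score test then misses ratios of median lifetimes above about $2.1\,n$.

## 6. Application

We use an artificial data set whose estimates are available in closed form. Two groups of five specimens have log-lifetimes $\mu-\delta/2+e$ and $\mu+\delta/2+e$, with $e\in\{0,\pm0.1,\pm0.2\}$. We test the equality of the two scale parameters.

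Suppose a set of residuals has the form $x+a_i$, with the $a_i$ symmetric about zero. It contributes $\sum(2\cosh a_i\cosh x-2)$ and $\sum\log(2\cosh a_i+2\cosh x)$ to the two sums in $L$. For one such set, differentiation shows that $L$ increases with $\cosh x$. For two sets with the same $a_i$, concavity of the logarithm reduces the problem to a common value of $\cosh x$.

The restricted fit is therefore $\mu$, and the unrestricted fits are $\mu\pm\delta/2$, with $\hat\alpha=0.142$. Table 2 gives the statistics (2).

**Table 2.** The four statistics for two groups of five specimens. The 5% critical value is 3.84.

| $\delta$ | Ratio of medians | $S_1$ | $S_2$ | $S_3$ | $S_4$ |
|---|---|---|---|---|---|
| 1 | 2.7 | 25.7 | 125 | 8.13 | 8.86 |
| 2 | 7.4 | 37.8 | 501 | 5.83 | 8.32 |
| 3 | 20 | 44.1 | 1127 | 3.15 | 6.97 |
| 4 | 55 | 47.7 | 2004 | 1.42 | 5.48 |
| 6 | 403 | 51.1 | 4510 | 0.22 | 2.99 |
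| 8 | 2981 | 52.4 | 8018 | 0.03 | 1.46 |
| $\infty$ | $\infty$ | 53.1 | $\infty$ | 0 | 0 |

Within each group, the lifetimes differ by a factor of less than 1.5. Yet the score test finds no significant difference when one group lasts 20 times as long as the other. The gradient test finds none when the factor is 403. With $n=10$ and $\alpha=0.142$, the cut-offs of Theorem 5 are $\delta_3^*=3.0$ and $\delta_4^*=5.0$, in rough agreement with the table.

## 7. Discussion

The four tests have the same local power up to an error of order $n^{-1}$, but at distant alternatives their powers can tend to opposite ends of the unit interval. This does not conflict with the simulations of Lemonte and Ferrari (2011a). Those used bounded effects, an intercept in the null model, and covariates drawn from a continuous distribution. Such designs almost surely have no active sign vector. Planned experiments with few factor levels are where the problem is most severe.

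In such experiments, the score and gradient tests should not be used alone. Theorems 1 and 3 supply a safeguard: keep the preferred test, and reject also when $S_1>2\log(2n+1)$. The combined test has limiting power one for every design, hypothesis and direction. Its additional null rejection probability tends to zero as $n\to\infty$ whenever $S_1$ has its usual chi-square limit. That addition may be appreciable when $n$ is small or $p-q$ is large.

We have not determined the limiting power of the score test when the limit of $S_3$ equals $c$. For $p-q>1$, we have also not determined it in the exceptional directions of Theorem 1(iii), beyond Corollary 1(e). Censored samples remain to be studied.
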